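# How Much Communication Does Sparse Decentralized Learning Need? A Cube-Root Law for Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2018) cast decentralized learning as root finding for a finite sum of monotone operators, and showed that sparse data permit sparse messages. We determine, almost exactly and on every network, how much communication this problem requires. With $N$ nodes, dimension $d$, data sparsity $\rho$ and condition number $\kappa$, the number of bits on the busiest link is governed by

$$\Gamma=d\cdot\max_{0<|S|\le N/2}\frac{(1+\rho\kappa|S|/N)^{1/3}}{|\partial S|},$$

where $\partial S$ is the set of links leaving the node set $S$. We give (i) an algorithm that attains $\lceil\Gamma\rceil$ up to logarithms and a factor $N^\delta$, for any fixed $\delta>0$, and (ii) a lower bound of $\lceil\Gamma\rceil$, up to logarithms, for all randomized interactive protocols. The lower bound holds at inverse-polynomial accuracy when $\rho\kappa\le d^3$ and the local datasets are not too small. On rings, bounded-degree trees, stars, expanders and cliques the two bounds agree up to logarithms.

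## 1 Introduction

Decentralized learning fits one model to data spread over a network, using only the links of that network. Shen et al. (2018) treated convex learning problems and saddle-point problems, such as AUC maximization, together as root finding for monotone operators. With the $\ell_2$ regularizer written separately, each of $N$ nodes holds $q$ operators $\mathcal B_{n,i}:\mathbb R^d\to\mathbb R^d$, and all nodes seek the solution $z^*$ of

$$\mu z+\frac1{Nq}\sum_{n}\sum_{i=1}^q\mathcal B_{n,i}(z)=0. \tag{1}$$

Their method, DSBA, takes $\tilde O(\kappa+\kappa_g+q)$ iterations, where $\kappa_g$ is the condition number of the graph. If a sample has $\rho d$ nonzero entries, a node needs to receive only $O(N\rho d)$ numbers per iteration.

Two questions remain. The first is *how much sparsity can save in total*. Summed over all iterations, the bound for DSBA exceeds the size $Nq\rho d$ of the whole dataset. The second is *what is impossible*. The familiar lower bounds count rounds or oracle calls of restricted algorithms. They do not cover protocols that exchange samples, sketches or arbitrary encodings.

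We answer both questions. Our contributions are as follows.

1. We propose Recursive Stochastic Backward Aggregation (RSBA). On every connected network it solves (1) with $\tilde O(N^\delta\lceil\Gamma\rceil)$ bits per link (Theorem 2). The condition number enters only through the cube root of $\rho\kappa$, and $q$ only through logarithms.
2. We prove that every protocol puts $\tilde\Omega(\lceil\Gamma\rceil)$ bits on some link of that same network (Theorem 3). The hard instances are quadratic convex–concave problems.
3. It follows that the relevant graph parameter is isoperimetric. A planar grid is as good as a bounded-degree expander. A complete binary tree has the same $\kappa_g=\Theta(N)$ as the grid, yet its $\Gamma$ is larger by a factor of order $N^{1/3}$ when $\rho\kappa\ge N$.

### Notations

$\tilde O$ hides powers of $\log(Nqd\kappa/\epsilon)$, where $\epsilon\le1$ is the accuracy. Its exponent and constant may depend on $\delta$, or on the recursion depth $H$ below. $\tilde\Omega$ hides a fixed power of $\log(Nd)$. A *word* is $O(\log(Nqd\kappa/\epsilon))$ bits. We write $\operatorname{avg}_i$ for a uniform average, $A^*$ for the adjoint and $\|\cdot\|_F$ for the Frobenius norm.

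## 2 Related Work

**Table 1.** Total communication per link, omitting logarithms.

| Method | Problems | Communication |
|---|---|---|
| MSDA (Scaman et al., 2017) | convex | $d\sqrt{\kappa\kappa_g}$ |
| Kovalev et al. (2022) | Lipschitz monotone | $d\kappa\sqrt{\kappa_g}$ |
| DSBA (Shen et al., 2018) | cocoercive | $d(\kappa+\kappa_g+q)$ |
| DSBA-s (Shen et al., 2018) | cocoercive | $N\rho d(\kappa+\kappa_g+q)$ |
| RSBA (this paper) | cocoercive | $N^\delta\lceil\Gamma\rceil$, and also $d(1+\rho\kappa)^{1/3}$ |
| Lower bound (this paper) | cocoercive | $\lceil\Gamma\rceil$ |

**Algorithms.** The closest algorithmic work is Jin et al. (2025). They show that a variance-reduced method can reuse its samples across accurately solved subproblems. For convex minimization this gives $\tilde O(\tau)$ full gradients and $\tilde O(\kappa/\tau^2)$ samples. If one node collects the samples, balancing the two costs gives $d(1+\rho\kappa)^{1/3}$ numbers, which is our bound for a ring. We take the reuse principle from them. We apply it to operators that are not gradients, and nest it so that cuts of all sizes get their own balance simultaneously.

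Several other ingredients are borrowed:

- the proximal method of multipliers (Rockafellar, 1976), in the role that Catalyst (Lin et al., 2015) plays for minimization;
- the updates of SVRG (Johnson & Zhang, 2013) and DANE (Shamir et al., 2014), and the stability analysis of minibatch proximal steps (Wang et al., 2017);
- randomly shifted rounding (Saks & Zhou, 1999);
- passing an iterate through machines that hold resampled data (Lee et al., 2017).

**Lower bounds.** Tsitsiklis & Luo (1987) began the study of bit complexity in optimization. Vempala et al. (2020) prove quadratic bounds for solving linear systems exactly, and Ghadiri et al. (2024) sharpen several of their results. We need such a bound for polynomially conditioned systems at inverse-polynomial accuracy, in direct-sum form, and we prove it in full. Beznosikov et al. (2023) and Tyurin (2026) give lower bounds under compression and bandwidth limits for restricted classes of algorithms.

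## 3 Preliminary

### 3.1 Monotone Operator

An operator $\mathcal C$ on $\mathbb R^d$ is *$1/\kappa$-cocoercive* if

$$\langle\mathcal C(x)-\mathcal C(y),x-y\rangle\ge\|\mathcal C(x)-\mathcal C(y)\|^2/\kappa\quad\text{for all }x,y.$$

It is then monotone and $\kappa$-Lipschitz, and $\mathcal I-\eta\mathcal C$ is nonexpansive for $0\le\eta\le2/\kappa$. Its resolvent $\mathcal J_{\mathcal C}=(\mathcal I+\mathcal C)^{-1}$ is everywhere defined and nonexpansive.

### 3.2 Routing

**Fact 1** (Räcke, 2002). *Every connected $N$-node graph has a laminar family $\mathcal F$ of node sets with the following property. Suppose that the total point-to-point demand between $S$ and its complement is at most $c|\partial S|$ for every $S\in\mathcal F$. Then the demands can be routed fractionally with load $O(c\log^3N)$ on every link.*

### 3.3 Unitary Matrices

For a partition $\lambda$ with at most $k$ rows, let $\pi_\lambda$ be the irreducible polynomial representation of $U(k)$ whose character is the Schur polynomial $s_\lambda$. Let $\lambda'$ be the conjugate partition, and $\Lambda^jA$ the $j$-th exterior power of $A$. We use four classical facts (Fulton & Harris, 1991; Macdonald, 1995).

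- **(R1)** For Haar-distributed $A$, $\ \mathbb E|\sum_\lambda\operatorname{tr}(X_\lambda\pi_\lambda(A))|^2=\sum_\lambda\|X_\lambda\|_F^2/s_\lambda(1^k)$. The characters $s_\lambda$ are orthonormal.
- **(R2)** If $\pi_\lambda$ occurs in $(\Lambda^j)^{\otimes p}$, then $\lambda$ has $jp$ cells and at most $p$ columns. Its multiplicity is the Kostka number $K_{\lambda',(j^p)}\le s_{\lambda'}(1^p)$.
- **(R3)** $s_\lambda(1^n)=\prod_{(a,b)\in\lambda}(n+b-a)/\mathrm{hook}(a,b)$, where $a$ is the row and $b$ the column of a cell.
- **(R4)** $\operatorname{tr}\Lambda^jU=s_{(1^j)}(U)$ and $\operatorname{tr}U^j=\sum_{l=0}^{j-1}(-1)^ls_{(j-l,1^l)}(U)$.

## 4 Problem Formulation

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ nodes. Let $\kappa=L/\mu\ge1$, and let $s=\rho d$ be an integer with $2\le s\le d$. We assume the following of the operators in (1).

**(i) Cocoercivity.** Each $\mathcal B_{n,i}$ is $1/L$-cocoercive.

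**(ii) Normalization.** $\|\mathcal B_{n,i}(0)\|\le\mu$. This fixes the unit of length and gives $\|z^*\|\le1$.

**(iii) Sparse data.** Every value of $\mathcal B_{n,i}$ has at most $s$ nonzero entries. The operator is determined, through a publicly known rule, by a *record* of $O(s)$ words.

For ridge or logistic regression, the record is a sparse feature vector with its label. The operators may be nonlinear and need not be gradients.

A *protocol* knows $\mathcal G$ and the parameters, and may use shared random bits and unlimited local computation. Nodes have no clock, so silence carries no information. The protocol *solves* (1) if, on every input and under any scheduling of deliveries, with probability at least $2/3$ every node outputs a point within $\epsilon$ of $z^*$. Its *load* is the worst-case number of bits on the busiest link.

We write

$$f(\alpha)=(1+\rho\kappa\alpha)^{1/3},\qquad \Gamma=\max_{0<|S|\le N/2}\frac{d\,f(|S|/N)}{|\partial S|}.$$

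The cube root comes from a balance. A set of nodes holding a fraction $\alpha$ of the data can export $m$ samples and then take part in about $1+\sqrt{\kappa\alpha/m}$ dense exchanges. The best $m$ gives a cost of order $df(\alpha)$. The difficulty is to strike this balance for all sets at once, when no node has the bandwidth to act as a coordinator.

## 5 Recursive Stochastic Backward Aggregation

RSBA evaluates the resolvent of an average by reducing it to resolvents of averages over shorter lists. Problem (1) asks for $\mathcal J_{\mathcal C}(0)$, where $\mathcal C$ is the average of the operators $\mathcal B_{n,i}/\mu$.

**Parameters.** Round $\kappa$ up to a power of $4$ that is at least $4$. Fix a constant depth $H\ge1$, and powers of two $\tau_0,\dots,\tau_{H-1}\ge1$ whose product $\bar\tau$ satisfies $\bar\tau^2\le\kappa$. Put

$$\kappa_0=\kappa,\qquad \kappa_{h+1}=\kappa_h/\tau_h^2,\qquad M_h=32\kappa_h\ \ (h\ge1),\qquad M_0=NqM_1.$$

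Let $Q_0$ be the least power of two that is at least $2^{10}Nqd\kappa/\epsilon$, and put

$$Q_{h+1}=Q_h^{10},\qquad T_h=\lceil4\tau_h\ln Q_h\rceil,\qquad K_h=11\log_2Q_h.$$

**The tree of lists.** Number the nodes $0,\dots,N-1$ so that every set in the family $\mathcal F$ of Fact 1 is an interval. This is possible because $\mathcal F$ is laminar. The root list, of depth $0$, contains all samples in node order, each repeated $M_1$ times.

A list $\mathcal L$ of depth $h<H$ has independent children $\mathcal L_1,\dots,\mathcal L_{K_h}$, each of length $M_{h+1}$.

- If $h+1<H$, a child is *stratified*. We cut $\mathcal L$ into $M_{h+1}$ equal consecutive parts and independently draw one uniform entry from each.
- If $h+1=H$, a child consists of independent uniform entries of $\mathcal L$.

The tree is drawn once and used throughout.

**Outer step.** Suppose the entries of a list of depth $h$ carry $1/\kappa_h$-cocoercive operators $\mathcal C_i$ with average $\mathcal C$, and we want $\mathcal J_{\mathcal C}(c)$. We keep an iterate $z$ and, as in DSBA, a table vector $\phi_i$ for each entry. With $\tau=\tau_h$ and $\lambda=(\tau-1)/\kappa_h$, define

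$$\mathcal Y_i(x)=\mathcal C_i\big(\mathcal J_{\lambda\mathcal C_i}(x+\lambda\phi_i)\big),\qquad \mathcal C_i'=\mathcal Y_i/\tau,\qquad c'=\frac{c+(\tau-1)z}{\tau}. \tag{2}$$

Let $\mathcal C'=\operatorname{avg}_i\mathcal C_i'$. The exact outer step replaces $z$ by $\bar z=\mathcal J_{\mathcal C'}(c')$ and $\phi_i$ by $\mathcal Y_i(\bar z)$. The entries of the children carry the operators $\mathcal C_i'$.

**Inner step.** Each child improves an approximation $u$ of $\bar z$. For a stratified child with average operator $\hat{\mathcal C}'$, we take the backward step

$$u^+=\mathcal J_{\hat{\mathcal C}'}\big(c'-\mathcal C'(u)+\hat{\mathcal C}'(u)\big). \tag{3}$$

This is a problem of the original form on a shorter list. For a child $(i_1,\dots,i_M)$ of depth $H$, we set $w_0=u$ and $\eta=1/(5\kappa_H)$, and make one pass:

$$w_j=\frac{w_{j-1}-\eta\big(\mathcal C'_{i_j}(w_{j-1})-\mathcal C'_{i_j}(u)+\mathcal C'(u)-c'\big)}{1+\eta}. \tag{4}$$

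Then $u^+$ is drawn uniformly from $w_0,\dots,w_{M-1}$.

**Algorithm 1.** $\mathrm{Solve}(\mathcal L,c)$, for a list $\mathcal L$ of depth $h<H$.

1. Set $z=0$. Set the depth-$h$ tables to $0$ in $\mathcal L$ and all its descendants.
2. Repeat $T_h$ times:
   - (a) Set $u=0$. For $l=1,\dots,K_h$, replace $u$ by $u^+$ using the child $\mathcal L_l$. The resolvent in (3) is evaluated by calling $\mathrm{Solve}$ on $\mathcal L_l$.
   - (b) Draw a fresh uniform $\zeta\in[0,1)$, and set $z=Q_h^{-3}\lfloor Q_h^3u+\zeta\rfloor$ coordinatewise.
   - (c) In $\mathcal L$ and all its descendants, replace $\phi_i$ by $\mathcal Y_i(z)$, rounded to the nearest multiple of $Q_h^{-3}$.
3. Return $z$.

RSBA is the call $\mathrm{Solve}(\text{root},0)$. Each average and each of its terms, each argument of a recursive call, and each $w_j$ is rounded to the nearest multiple of $Q_H^{-2}$.

**Remark 1.** Step 2(b) is what permits the reuse of samples. With high probability the rounded point equals the rounding of $\bar z$, and so reveals nothing about the children used to compute it.

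### 5.1 Implementation with Sparse Communication

An entry stores its record, its own table, and copies of the tables of the entries from which it was drawn. By (iii) and (2), every table is $s$-sparse, so an entry occupies $O(s)$ words.

The rest of the state is $O(H)$ dense vectors, carried by a single *token*. Every operation of Algorithm 1 is a *sweep*, in which the token visits the entries of one list in order. The sequence of sweeps is fixed in advance.

Entries of the root list stay with their owners, and its last sweep delivers the output to all nodes. Entries of the other lists move between sweeps, so that the work is shared.

Consider a non-root list with $M$ entries that is swept at most $R$ times, where $R$ is a power of two. Let $b\ge0$ be the least integer with $sM2^{-b}\le dR$. For $0\le i<M$ and $0\le r<R$, define a *position* $p(i,r)\in[0,1)$ as follows.

- Its first $b$ binary digits are those of $i/M$.
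- Its later digits are taken alternately from the remaining digits of $i/M$ and from the digits of $r/R$. This is the familiar Z-order.

During sweep $r$, entry $i$ is held by node $\lfloor Np(i,r)\rfloor$. At the start, the owner of each sampled record sends it to its first holder. All these point-to-point messages are routed by Fact 1.

## 6 Convergence Analysis

We first analyze the exact steps. For a list of depth $h$, put $\|(z,\phi)\|_*^2=\|z\|^2+\operatorname{avg}_i\|\phi_i\|^2/\kappa_h$. Let $z^\star=\mathcal J_{\mathcal C}(c)$ and $\phi_i^\star=\mathcal C_i(z^\star)$.

**Lemma 1.** *Each $\mathcal C_i'$ is $1/\kappa_{h+1}$-cocoercive. The exact outer step multiplies $\|(z-z^\star,\phi-\phi^\star)\|_*$ by at most $1-1/\tau_h$.*

*Proof.* See Section 9.1.

For the inner steps we use the Lyapunov function

$$\Psi(u)=\|u-\bar z\|^2+\operatorname{avg}_i\|\mathcal C_i'(u)-\mathcal C_i'(\bar z)\|^2/\kappa_{h+1}.$$

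**Lemma 2.** *For fixed $u$ and a freshly drawn child, both (3) and (4) satisfy $\mathbb E\Psi(u^+)\le\Psi(u)/4$.*

*Proof.* See Section 9.2.

**Theorem 1.** *With probability at least $1-1/Q_0$, RSBA returns a point within $\epsilon$ of $z^*$, and every number it stores fits in a word.*

*Proof.* See Section 9.3.

Next we count the traffic. Put $\tau_H=1$.

**Lemma 3.** *With probability at least $1-1/Q_0$ over the tree of lists, every interval of $\alpha N\ge1$ nodes exchanges with the other nodes at most*

$$\tilde O\Big(d\Big[\tau_0+(\rho\kappa\alpha)^{1/3}\max_{1\le h\le H}\tau_h^{2/3}+\bar\tau\sqrt\alpha+\rho\kappa\alpha/\bar\tau^2\Big]\Big)\ \text{bits}. \tag{5}$$

*Proof.* See Section 9.4.

Let $\mathrm{con}(\mathcal G)=\min|\partial S|$ and $\mathrm{ex}(\mathcal G)=\min|\partial S|/|S|$, both over $0<|S|\le N/2$.

**Theorem 2.** *Assume (i)–(iii), and fix $\delta>0$. On every connected graph, RSBA with suitable parameters solves (1) with load $\tilde O(N^\delta\lceil\Gamma\rceil)$. With $H=1$ it also attains each of the loads*

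$$\tilde O\big(\lceil df(1)/\mathrm{con}(\mathcal G)\rceil\big)\qquad\text{and}\qquad\tilde O\big(\lceil df(1/N)/\mathrm{ex}(\mathcal G)\rceil\big).$$

*Proof.* See Section 9.5.

## 7 Lower Bound

Let $k=64j$. For $A,B\in U(k)$, define

$$\psi(A,B)=e_1^*\big(I+k^2(A-B)^*(A-B)\big)^{-1}e_1\in(0,1],\qquad W(A,B)=\operatorname{tr}\Lambda^j(A^*B).$$

Up to scaling, $\psi$ will be a coordinate of $z^*$. The function $W$ serves as a witness of hardness. A short transcript says almost nothing about the mean of $W$, whereas $\psi$ is correlated with it. Unless stated otherwise, $A$ and $B$ are independent and Haar-distributed.

**Lemma 4.** *If $g\le e^{j^2/10}$ is a probability density on $U(k)$, then $\|\mathbb E[g(A)\Lambda^jA]\|_F^2\le e^{-j/10}$.*

*Proof.* See Section 9.6.

**Lemma 5.** *$\mathbb EW=0$, $\ \mathbb E|W|^2=1$, and $|\mathbb E[W\psi]|\ge1/(3k^2)$.*

*Proof.* See Section 9.7.

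Call a unitary matrix *flat* if all its entries have squared modulus at most $10(\ln k)/k$.

**Lemma 6.** *There is a constant $k_0$ such that the following holds for $k\ge k_0$. Alice holds flat $A_1,\dots,A_m$ and Bob holds flat $B_1,\dots,B_m$. Suppose that on every such input, with probability at least $2/3$, Alice learns all $\psi(A_b,B_b)$ to within $k^{-6}$. Then the protocol uses $\Omega(mk^2/\log k)$ bits.*

*Proof.* See Section 9.8.

We apply this lemma with about $d/k$ pairs, cutting the matrices into sparse records. Flatness keeps each record cocoercive as long as $k^3\log k\lesssim\rho\kappa\alpha$, and this produces the cube root.

**Theorem 3.** *Suppose $\rho\kappa\le d^3$, $\ \rho q\ge f(1/N)$ and $\epsilon\le1/(Nd^8)$. There is a family of affine convex–concave saddle operators satisfying (i)–(iii) such that, on every connected $N$-node graph, every protocol solving (1) has load $\tilde\Omega(\lceil\Gamma\rceil)$.*

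*Proof.* See Section 9.9.

The condition on $q$ says that a local dataset, of size $q\rho d$, is at least as large as the amount $df(1/N)$ that one node is claimed to exchange.

### 7.1 Examples

**Table 2.** Consequences of Theorems 2 and 3.

| Network | Order of $\Gamma$ | Gap between the bounds |
|---|---|---|
| Path, ring, bounded-degree tree | $d(1+\rho\kappa)^{1/3}$ | polylogarithmic |
| Square grid | $d(1+\rho\kappa/N)^{1/3}$ | $N^\delta\cdot$ polylogarithmic |
| Star, bounded-degree expander | $d(1+\rho\kappa/N)^{1/3}$ | polylogarithmic |
| Complete graph | $d(1+\rho\kappa/N)^{1/3}/N$ | polylogarithmic |

When $\rho\kappa\ge N$, a bounded-degree network has the same $\Gamma$ as an expander, up to constants, exactly when $|\partial S|=\Omega(|S|^{1/3})$ for all $|S|\le N/2$.

The case $N=2$, $s=2$, $\kappa=d^4/2$, $q\ge d^2$ shows that saddle-point problems can require $\tilde\Omega(d^2)$ bits even when every sample touches two coordinates. By contrast, linear programs with equally sparse constraints admit two-party protocols with $\tilde O(d^{3/2})$ bits (Gholizadeh & Jiang, 2025).

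## 8 Conclusion

The communication cost of sparse decentralized root finding follows a cube-root law on each cut, and the worst cut essentially determines the cost on the whole network.

Our results concern bits. RSBA is sequential, uses the topology and transmits raw samples, and we make no claim about latency or practical speed. It remains open to remove the factor $N^\delta$ on general graphs, and to treat small local datasets and the range $\rho\kappa>d^3$. The lower bound uses saddle operators, so convex minimization may be cheaper.

## References

- Beznosikov, A., Takáč, M., Gasnikov, A. Similarity, compression and local steps: three pillars of efficient communications for distributed variational inequalities. arXiv:2302.07615, 2023.
- Braverman, M. Interactive information complexity. STOC, 2012.
- Braverman, M., Rao, A. Information equals amortized communication. FOCS, 2011.
- Fulton, W., Harris, J. *Representation Theory: A First Course*. Springer, 1991.
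- Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., Ye, G. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- Gholizadeh, H., Jiang, Y. A subquadratic two-party communication protocol for minimum cost flow. arXiv:2510.03427, 2025.
- Jin, Y., Karmarkar, I., Sidford, A., Wang, J. Reusing samples in variance reduction. arXiv:2509.02526, 2025.
- Johnson, R., Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
- Kerenidis, I., Laplante, S., Lerays, V., Roland, J., Xiao, D. Lower bounds on information complexity via zero-communication protocols and applications. FOCS, 2012.
- Kovalev, D., Beznosikov, A., Sadiev, A., Persiianov, M., Richtárik, P., Gasnikov, A. Optimal algorithms for decentralized stochastic variational inequalities. arXiv:2202.02771, 2022.
- Lee, J. D., Lin, Q., Ma, T., Yang, T. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. JMLR, 2017.
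- Lin, H., Mairal, J., Harchaoui, Z. A universal catalyst for first-order optimization. NIPS, 2015.
- Macdonald, I. G. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.
- Räcke, H. Minimizing congestion in general networks. FOCS, 2002.
- Rockafellar, R. T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res., 1976.
- Saks, M., Zhou, S. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. JCSS, 1999.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- Shamir, O., Srebro, N., Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- Shen, Z., Mokhtari, A., Zhou, T., Zhao, P., Qian, H. Towards more efficient stochastic decentralized learning: faster convergence and sparse communication. ICML, 2018.
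- Sion, M. On general minimax theorems. Pacific J. Math., 1958.
- Tsitsiklis, J. N., Luo, Z.-Q. Communication complexity of convex optimization. J. Complexity, 1987.
- Tyurin, A. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- Vempala, S., Wang, R., Woodruff, D. The communication complexity of optimization. SODA, 2020.
- Wang, J., Wang, W., Srebro, N. Memory and communication efficient distributed stochastic optimization with minibatch-prox. COLT, 2017.

## 9 Supplementary Material

### 9.1 Proof of Lemma 1

Write $\kappa,\tau$ for $\kappa_h,\tau_h$. By (2), the vector $y=\mathcal Y_i(x)$ satisfies $y=\mathcal C_i(x-\lambda(y-\phi_i))$. Comparing two such pairs gives $\langle\Delta y,\Delta x-\lambda\Delta y\rangle\ge\|\Delta y\|^2/\kappa$. So $\mathcal Y_i$ is $\tau/\kappa$-cocoercive, and $\mathcal C_i'$ is $\tau^2/\kappa$-cocoercive.

Let $(e,(e_i))$ and $(e^+,(e_i^+))$ be the deviations from $(z^\star,\phi^\star)$ before and after the step. We have $\tau\bar z+\operatorname{avg}_i\mathcal Y_i(\bar z)=c+(\tau-1)z$ and $z^\star+\operatorname{avg}_i\phi_i^\star=c$. Subtracting,

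$$\operatorname{avg}_ie_i^+=(\tau-1)e-\tau e^+.$$

Cocoercivity gives $\langle e_i^+,e^+-\lambda(e_i^+-e_i)\rangle\ge\|e_i^+\|^2/\kappa$. Averaging over $i$ and substituting,

$$\tau\|(e^+,(e_i^+))\|_*^2\le(\tau-1)\big\langle(e^+,(e_i^+)),(e,(e_i))\big\rangle_*.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### 9.2 Proof of Lemma 2

Write $\kappa=\kappa_{h+1}\ge1$ and $M=32\kappa$. Put $F_i(x)=\mathcal C_i'(x)-\mathcal C_i'(\bar z)$, $\ F=\operatorname{avg}_iF_i$ and $V(x)=\operatorname{avg}_i\|F_i(x)\|^2$. Hats denote averages over the child.

**Step (3).** The point $w=u^+$ satisfies

$$w-\bar z+\hat F(w)=\xi,\qquad \xi:=\hat F(u)-F(u). \tag{6}$$

The draws are independent and $\mathbb E\xi=0$, so $\mathbb E\|\xi\|^2\le V(u)/M$. Pairing (6) with $w-\bar z$ gives $\|w-\bar z\|^2+\hat V(w)/\kappa\le\|\xi\|\,\|w-\bar z\|$. Hence

$$\|w-\bar z\|\le\|\xi\|,\qquad \hat V(w)\le\kappa\|\xi\|^2/4.$$

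To pass from $\hat V$ to $V$, choose one of the $M$ parts uniformly and replace its draw $i$ by an independent draw $i'$. Let $w'$ and $\hat F'$ be the resulting solution and average. Subtracting the two copies of (6),

$$w-w'+\hat F'(w)-\hat F'(w')=\tfrac1M\big[F_{i'}(w)-F_{i'}(u)-F_i(w)+F_i(u)\big].$$

By monotonicity, $\|w-w'\|$ is at most the norm of the right side.

Let $X^2=\mathbb E\|F_{i'}(w)\|^2=\mathbb EV(w)$ and $U^2=V(u)$. Let $Y^2=\mathbb E\|F_i(w)\|^2=\mathbb E\hat V(w)$, so $Y\le U/8$. By symmetry, $Y^2$ also equals $\mathbb E\|F_{i'}(w')\|^2$. Since $F_{i'}$ is $\kappa$-Lipschitz,

$$X\le Y+\tfrac{\kappa}{M}(X+Y+2U).$$

With $\kappa/M=1/32$ this gives $X\le U/4$. Therefore $\mathbb E\Psi(w)\le(\frac1{32}+\frac1{16})V(u)/\kappa\le\Psi(u)/4$.

**Step (4).** We have $(1+\eta)(w_j-\bar z)=w_{j-1}-\bar z-\eta g_j$, where $g_j=F_{i_j}(w_{j-1})-F_{i_j}(u)+F(u)$. Given $w_{j-1}$,

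$$\mathbb E\langle g_j,w_{j-1}-\bar z\rangle\ge V(w_{j-1})/\kappa,\qquad \mathbb E\|g_j\|^2\le2V(w_{j-1})+2V(u).$$

With $a_j=\mathbb E\|w_j-\bar z\|^2$, it follows that

$$2\eta(1-\eta\kappa)\,\mathbb E\Psi(w_{j-1})\le(1+2\eta)(a_{j-1}-a_j)+2\eta^2V(u).$$

Averaging over $j$ and using $\eta\kappa=1/5$,

$$\mathbb E\Psi(u^+)\le\frac54\cdot\frac{5\kappa+2}{2M}\|u-\bar z\|^2+\frac{V(u)}{4\kappa}\le\frac{\Psi(u)}4.\qquad∎$$

### 9.3 Proof of Theorem 1

We prove the following claim by downward induction on $h<H$, writing $Q=Q_h$.

*Claim.* Fix a list of depth $h$, $1/\kappa_h$-cocoercive operators with $\|\mathcal C_i(0)\|\le Q$, and a vector $c$ with $\|c\|\le Q$. Say that the call *succeeds* if it returns a point within $1/Q$ of $z^\star$ and stores no number of magnitude above $Q_H^2$. Then it succeeds with probability at least $1-1/Q$, over the descendants of the list and the fresh coins.

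The case $h=0$ is the theorem. We use freely that $Q\ge2^{10}d\kappa$, that all lists have length at most $Q$, and that $\tau_h\le\sqrt\kappa$.

**The ideal run.** In the ideal run, step 2(b) rounds $\bar z$ instead of $u$. This run depends on the shifts $\zeta$ but not on the descendants.

Since $\|z^\star\|\le2Q$ and $\|\phi_i^\star\|\le3\kappa_hQ$, the initial distance in $\|\cdot\|_*$ is at most $Q^2$. Rounding adds at most $3\sqrt{\kappa d}\,Q^{-3}$ per step. By Lemma 1, the distance after $t$ steps is at most $e^{-t/\tau_h}Q^2+Q^{-2}$. So the ideal output is within $1/Q$ of $z^\star$.

The same estimate shows that, throughout the ideal run,

$$\|z\|,\ \|\bar z\|,\ \|c'\|\le3Q^2,\qquad \|\phi_i\|,\ \|\mathcal C_i'(0)\|\le Q^4.$$

**One inner loop.** Fix an outer iteration and condition on the earlier shifts. Run step 2(a) from the ideal state, producing $u_0=0,u_1,\dots,u_K$ with $K=K_h$. Under this conditioning, the descendants still have their original law.

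Let $G_l$ be the event that, for every $l'\le l$, we have $\|u_{l'-1}\|\le Q^8$ and the recursive call in step $l'$, if there is one, succeeds. The child $\mathcal L_l$ and its descendants are independent of $(u_{l-1},G_{l-1})$.

Suppose $\|u_{l-1}\|\le Q^8$. Then all partial sums, the argument of the recursive call, and all iterates in (4) have norm at most $Q^{10}=Q_{h+1}$. By induction, given $\mathcal L_l$, the recursive call fails with probability at most $Q^{-10}$.

On $G_l$, the point $u_l$ is within $Q^{-9}$ of the exact step from $u_{l-1}$. Indeed, the resolvent in (3) and each map $w_{j-1}\mapsto w_j$ in (4) are nonexpansive, so the rounding errors merely add.

The function $\sqrt\Psi$ is $\sqrt{2\kappa}$-Lipschitz. By Lemma 2, the numbers $e_l=\mathbb E[\sqrt{\Psi(u_l)}\,\mathbf 1_{G_l}]$ satisfy $e_0\le Q^3$ and $e_l\le e_{l-1}/2+\sqrt{2\kappa}\,Q^{-9}$. Thus

$$e_l\le2^{-l}Q^3+Q^{-8},\qquad e_K\le2Q^{-8}.$$

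Markov's inequality now gives $\Pr(G_{l-1}\setminus G_l)\le Q^{-4}+Q^{-10}$.

The fresh shift rounds $u_K$ and $\bar z$ differently with probability at most $Q^3\sqrt d\,\|u_K-\bar z\|$. So the probability that $G_K$ fails or the two roundings differ is at most $(2K+1)Q^{-4}\le Q^{-2}$.

**All iterations.** Take a union bound over the $T_h\le Q$ outer iterations. Outside an event of probability $1/Q$, every inner loop started from an ideal state reproduces the next ideal state. The actual run then coincides with the ideal run, and the call succeeds. ∎

### 9.4 Proof of Lemma 3

There are $\tilde O(1)$ lists. A given list of depth $h<H$ is the argument of $T_0\cdots T_{h-1}$ calls. Counting also the sweeps ordered by its ancestors, any list of depth $h\le H$ is swept $R=\tilde O(\tau_0\cdots\tau_h)$ times. For $h\ge1$ this gives

$$R=\tilde O(\bar\tau),\qquad M_hR^2=\tilde O(\kappa\tau_h^2). \tag{7}$$

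The nodes of the interval correspond to an interval $I\subseteq[0,1)$ of positions, of length $\alpha$. We charge each crossing message to its endpoint in $I$. A sweep of the root list enters and leaves $I$ once, which gives the term $d\tau_0$.

Now fix a non-root list. Put $\alpha_0=2^{-b}$ and $\vartheta=\min\{1,\sqrt{2\alpha/\alpha_0}\}$. Call the dyadic intervals of length $\alpha_0$ *blocks*, and the pairs $(i,r)$ *cells*. All positions of one entry lie in one block.

**Blocks partly covered by $I$.** There are at most two. Let $a^*=\lceil\log_2(MRN)\rceil$. All positions are multiples of $\alpha_04^{-a^*}$, and this unit is at most $\alpha$. Round the endpoints of $I$ up to such multiples, which does not change the set of positions it contains.

The covered part of these blocks then splits into $O(a^*)$ aligned intervals, each of length $\alpha_04^{-a}\le2\alpha$ for some $0\le a\le a^*$. In particular $2^{-a}\le\vartheta$. The cells of one such interval form a rectangle of at most $1+M\alpha_02^{-a}$ consecutive entries and at most $1+R2^{-a}$ consecutive sweeps.

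Each of these entries enters and leaves the rectangle at most once, counting its initial delivery. The token does so at most once in each of these sweeps. Since $sM\alpha_0\le dR$, the cost is $O(d+dR\vartheta)$ words per rectangle.

**Blocks contained in $I$.** These exist only if $\vartheta=1$. Their entries are consecutive and never leave $I$ once delivered. The token enters and leaves them once per sweep, at a cost of $O(dR)$ words.

**Remaining initial deliveries.** Give root entry $i$ the position $i/M_0$, which belongs to its owner. By induction on the depth, entry $i$ of a stratified list originates at a position in $[i/M,(i+1)/M)$.

The choice of $b$ ensures $M\alpha_0\ge1$, so this position lies in the entry's own block. Only the partly covered blocks therefore cause crossings. At most $O(1+M\min\{\alpha,\alpha_0\})$ records leave $I$, which costs $O(d+dR\vartheta)$ words.

For a list of depth $H$, condition on its parent. Each entry independently originates in $I$ with probability at most $\alpha+2/M_H$. By the Chernoff bound, with probability $1-1/Q_0$ only $O(M_H\alpha+\log Q_0)$ entries do so, simultaneously for all intervals and all such lists. At most $M_H\alpha$ entries are delivered to blocks contained in $I$. Together these cost $\tilde O(s+sM_H\alpha)$ words, and $sM_H\alpha=32d\rho\kappa\alpha/\bar\tau^2$.

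**Bounding $R\vartheta$.** If $b=0$, then $R\vartheta\le R\sqrt{2\alpha}$. If $b>0$, minimality gives $\alpha_0>R/(2\rho M)$, and so

$$R\vartheta\le R(2\alpha/\alpha_0)^{1/3}\le(4\rho\alpha MR^2)^{1/3}.$$

Substituting (7) proves (5). ∎

### 9.5 Proof of Theorem 2

Take $H\ge1/(3\delta)$ and $\beta=(f(1)/f(1/N))^{1/H}\le N^\delta$. Set $\tau_0=\beta f(1/N)$ and $\tau_1=\dots=\tau_{H-1}=\beta$, each rounded down to a power of two. Then $2^{-H}f(1)\le\bar\tau\le f(1)$, and $\bar\tau^2\le(1+\kappa)^{2/3}\le\kappa$ as required.

For $1/N\le\alpha\le1$ we have $f(1/N)\le f(\alpha)$ and $f(1)\alpha^{1/3}\le f(\alpha)$. Hence (5) is $\tilde O(\beta d f(\alpha))$.

Each $S\in\mathcal F$ is an interval, and its complement is a union of at most two intervals. Applying the bound to the smaller side shows that the demand across $S$ is at most $c|\partial S|$, with $c=\tilde O(\beta\Gamma)$.

Fact 1 gives a fractional routing. Sending each bit along an independently sampled path of that routing shows, by the Chernoff bound, that some integral routing has load $O(c\log^3N+\log N)$.

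The endpoints, lengths and order of all messages depend only on the shared random bits. So all nodes know this routing and can follow it without headers or a clock. If the event of Lemma 3 fails, they stop at once. A number that overflows its word is truncated. The load bound thus always holds, and the failure probability is at most $2/Q_0$.

For $H=1$, the same choice makes (5) equal to $\tilde O(df(1))$. Taking instead $\tau_0=f(1/N)$, rounded down to a power of two, makes it $\tilde O(df(1/N)\cdot\alpha N)$. The same routing argument gives the two remaining bounds. ∎

### 9.6 Proof of Lemma 4

Let $T=\mathbb E[g(A)\Lambda^jA]$. For $J\subseteq[k]$ with $|J|=8j$, let $P_J$ be the coordinate projection onto $\mathbb C^J$, and let $T_J=T\,\Lambda^jP_J$.

For uniform $J$, each column of $T$ survives with probability $\binom{8j}{j}/\binom kj\ge(7/64)^j$. So we may fix $J$ with

$$\|T\|_F^2\le(64/7)^j\|T_J\|_F^2.$$

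Put $F(A)=\operatorname{tr}(T_J^*\Lambda^jA)$. Then $\mathbb E[gF]=\|T_J\|_F^2$, and Jensen's inequality gives

$$\|T_J\|_F^{4j}\le e^{j^2/10}\,\mathbb E|F|^{2j}. \tag{8}$$

Write $F(A)^j=\operatorname{tr}(X\pi(A))$, where $X=(T_J^*)^{\otimes j}$ and $\pi=(\Lambda^j)^{\otimes j}$. Decompose $\pi$ orthogonally into irreducible representations, with $\pi_\lambda$ occurring $m_\lambda$ times. Let $X_\lambda$ be the sum of the corresponding $m_\lambda$ diagonal blocks of $X$. Then

$$F^j=\sum_\lambda\operatorname{tr}(X_\lambda\pi_\lambda),\qquad \sum_\lambda\|X_\lambda\|_F^2/m_\lambda\le\|X\|_F^2=\|T_J\|_F^{2j}.$$

The decomposition of $\pi$ is a polynomial identity in the matrix entries, so it also holds at $P_J$. If $\lambda$ has more than $8j$ rows, then $\pi_\lambda(P_J)$ is idempotent with trace $s_\lambda(1^{8j})=0$, and hence vanishes. Since $X=\pi(P_J)X$, we get $X_\lambda=0$ for such $\lambda$.

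By (R2), every remaining $\lambda$ has $j^2$ cells, at most $j$ columns and at most $8j$ rows. By (R2) and (R3),

$$\frac{m_\lambda}{s_\lambda(1^k)}\le\prod_{(a,b)\in\lambda}\frac{j+a-b}{k-a+b}.$$

Each denominator is at least $56j$. Row lengths are nonincreasing, so the mean of $a$ over the cells is at most $(8j+1)/2$. The numerators are therefore positive with mean at most $5j$. By the AM–GM inequality, the product is at most $(5/56)^{j^2}$.

Now (R1) gives $\mathbb E|F|^{2j}\le(5/56)^{j^2}\|T_J\|_F^{2j}$. With (8) this yields $\|T_J\|_F^2\le e^{j/10}(5/56)^j$. Since $\ln(49/40)>1/5$,

$$\|T\|_F^2\le e^{j/10}(40/49)^j\le e^{-j/10}.\qquad∎$$

### 9.7 Proof of Lemma 5

The matrix $U=A^*B$ is Haar-distributed, and $W$ is a nontrivial irreducible character of $U$. This gives the first two claims.

We have $(A-B)^*(A-B)=2I-U-U^*$. For $|x|=1$,

$$\frac1{1+k^2(2-x-\bar x)}=\frac1{\sqrt{1+4k^2}}\sum_{l\in\mathbb Z}\gamma^{|l|}x^l,$$

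where $\gamma<1$ solves $\gamma+\gamma^{-1}=2+k^{-2}$. In particular $\gamma\ge e^{-1/k}$.

By conjugation invariance, $\mathbb E[W\,e_1^*U^le_1]=\mathbb E[W\operatorname{tr}U^l]/k$. Invariance under $U\mapsto e^{i\theta}U$ makes this zero unless $l=-j$. For $l=-j$, (R1) and (R4) give $\mathbb E[W\,\overline{\operatorname{tr}U^j}]=(-1)^{j-1}$. Therefore

$$|\mathbb E[W\psi]|=\frac{\gamma^j}{k\sqrt{1+4k^2}}\ge\frac1{3k^2}.\qquad∎$$

### 9.8 Proof of Lemma 6

The proof uses the conditioning of Braverman & Rao (2011), a minimax step as in Braverman (2012), and a passage from information to rectangles in the spirit of Kerenidis et al. (2012). Throughout, $k$ is large.

**Step 1: a Boolean function.** An entry of a Haar matrix satisfies $\Pr(|A_{uv}|^2>t)=(1-t)^{k-1}$. So the matrix is flat with probability at least $1-k^{-7}$.

For $\theta\in[0,1]$, let $\chi=\mathbf 1[\psi>\theta]$, and let $\mathcal D$ be the set of flat pairs with $|\psi-\theta|>k^{-6}$. For uniform $\theta$, the mean of $\chi$ is $\psi$, and the mean of $\Pr(\mathcal D^c)$ is at most $4k^{-6}$. By Lemma 5, we can fix $\theta$ with

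$$|\mathbb E[W\chi]|-\sqrt{\Pr(\mathcal D^c)}\ge1/(4k^2). \tag{9}$$

Since $|\mathbb E[W\chi]|=|\mathbb E[W(\chi-\frac12)]|\le\frac12$, we also have $\Pr(\mathcal D)\ge3/4$.

Suppose the protocol uses $c$ bits. Repeat it a constant number of times, take majorities, and let Alice announce the answers. The new transcript has $c'=O(c+m)$ bits. On inputs from $\mathcal D^m$, it gives all $\chi(A_b,B_b)$ with probability at least $0.99$. Extend the protocol arbitrarily to matrices that are not flat.

**Step 2: combinations of rectangles.** Let $\mathcal A(\ell)$ be the set of functions

$$a(A,B)=\int u_t(A)v_t(B)\,dw(t)$$

such that $0\le u_t,v_t\le1$, the measure $w$ is nonnegative with mass at most $e^\ell$, and $a\le1$ everywhere. This set is convex, and $a\in\mathcal A(\ell)$ implies $a^r\in\mathcal A(r\ell)$. We claim that

$$|\mathbb E[Wa]|\le2e^{-j/10}\qquad\text{for all }a\in\mathcal A(j^2/20). \tag{10}$$

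Note that $W=\operatorname{tr}((\Lambda^jA)^*\Lambda^jB)$. If $\mathbb Eu_t\,\mathbb Ev_t\ge e^{-j^2/10}$, apply Lemma 4 to $u_t/\mathbb Eu_t$ and $v_t/\mathbb Ev_t$. By Cauchy–Schwarz, $|\mathbb E[Wu_tv_t]|\le e^{-j/10}\,\mathbb E[u_tv_t]$. Such $t$ contribute at most $e^{-j/10}\,\mathbb Ea\le e^{-j/10}$.

Since $|W|\le2^k$, the other $t$ contribute at most $2^ke^{-j^2/20}$. This proves (10).

**Step 3: one distribution.** Let $K=k^6$, and let $\mathcal N$ be the set of probability densities $\nu\le K$ supported on $\mathcal D$. Put $\ell_0=2c'/m+4\ln(1+K)$. We show that each $\nu\in\mathcal N$ admits $a\in\mathcal A(200\ell_0)$ with $\mathbb E_\nu|a-\chi|\le0.02$.

Draw the $m$ pairs independently from $\nu$, and fix the coins so that the error is at most $0.01$. Let $\Pi$ be the transcript, and let $Z_b=(A_{<b},B_{>b})$. Since the pairs are independent,

$$I(A_b;\Pi\mid B_b,Z_b)\le I(A_b;\Pi\mid A_{<b},B_1,\dots,B_m).$$

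By the chain rule, the right sides sum to at most $c'$. Symmetrically, $\sum_bI(B_b;\Pi\mid A_b,Z_b)\le c'$. Moreover $I(A_b;B_b)\le\ln K$, and

$$I(A_b,B_b;\Pi\mid Z_b)\le I(A_b;B_b)+I(A_b;\Pi\mid B_b,Z_b)+I(B_b;\Pi\mid A_b,Z_b).$$

So we may fix $b$ for which the left side is at most $2c'/m+\ln K$.

Given $Z_b$ and $(A_b,B_b)=(A,B)$, the remaining inputs $A_{>b}$ and $B_{<b}$ are independent. By the rectangle property of protocols,

$$\Pr(\Pi=t\mid Z_b,A,B)=w_t\,g_t(A)\,g_t'(B),$$

where $g_t,g_t'$ are probability densities for Haar measure and $\sum_tw_t=1$. These objects depend on $Z_b$. Transcripts of Haar probability zero are discarded.

As $\nu\le K$, we have $\Pr(\Pi=t\mid Z_b)\le Kw_t$. Put $G=g_\Pi(A_b)$ and $G'=g'_\Pi(B_b)$. Then

$$\mathbb E\ln(GG')\le I(A_b,B_b;\Pi\mid Z_b)+\ln K\le2c'/m+2\ln K.$$

The bound $\nu\le K$ also gives $\mathbb E[1/G]\le K$ and $\mathbb E[1/G']\le K$. By Jensen's inequality, the negative parts of $\ln G$ and $\ln G'$ each have mean at most $\ln(1+K)$. Hence their positive parts have total mean at most $\ell_0$. By Markov's inequality, $G,G'\le e^{100\ell_0}$ with probability at least $0.99$.

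Let $\tilde g_t$ and $\tilde g_t'$ be $g_t$ and $g_t'$, set to zero wherever they exceed $e^{100\ell_0}$. Define

$$a(A,B)=\mathbb E_{Z_b}\sum_{t:\ b\text{-th answer is }1}w_t\,\tilde g_t(A)\,\tilde g_t'(B).$$

This is the conditional probability that the answer is $1$ and $G,G'\le e^{100\ell_0}$. So $a\in\mathcal A(200\ell_0)$ and $\mathbb E_\nu|a-\chi|\le0.02$.

**Step 4: all distributions.** The set $\mathcal N$ is nonempty, convex and weak-$*$ compact. The payoff $\mathbb E_\nu|a-\chi|$ is affine in each argument, because $\chi$ is Boolean and $0\le a\le1$. It is weak-$*$ continuous in $\nu$ and $L^1$-continuous in $a$.

By the minimax theorem (Sion, 1958), a single $a\in\mathcal A(200\ell_0)$ has payoff at most $0.03$ for all $\nu\in\mathcal N$. The subset of $\mathcal D$ where $|a-\chi|>1/3$ then has measure below $1/K$. Otherwise the uniform density on it would belong to $\mathcal N$.

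**Step 5: amplification.** Let $r=\lceil54\ln k\rceil$ and $P(x)=\sum_{i>r/2}\binom rix^i(1-x)^{r-i}$. By Hoeffding's inequality, $|P(a)-\chi|\le k^{-3}$ wherever $|a-\chi|\le1/3$. Hence

$$\|P(a)-\chi\|_{L^2}\le\sqrt{\Pr(\mathcal D^c)}+2k^{-3}.$$

With (9) and $\mathbb E|W|^2=1$, this gives $|\mathbb E[WP(a)]|\ge1/(4k^2)-2k^{-3}$.

The absolute values of the coefficients of $P$ sum to at most $3^r$. If $200r\ell_0\le j^2/20$, then (10) gives $|\mathbb E[WP(a)]|\le2\cdot3^re^{-j/10}$, a contradiction for large $k$. Thus $\ell_0=\Omega(k^2/\log k)$, and $c=\Omega(mk^2/\log k)$. ∎

### 9.9 Proof of Theorem 3

Fix a protocol with load $C$, and a nonempty set $S$ with $\alpha=|S|/N\le1/2$. Alice simulates $S$ and Bob simulates its complement. They take turns running their sides until nothing more can happen, and send each crossing bit with the name of its link. This is a two-party protocol with $O((1+C|\partial S|)\log N)$ bits.

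We show that it needs $\tilde\Omega(df(\alpha))$ bits. The first instance below also shows $C\ge1$. Maximizing over $S$ then proves the theorem. All unused samples are zero operators.

**A bound of $\Omega(d)$.** Partition $[d]$ into $\lceil d/s\rceil\le q$ sets of size at most $s$. For $v\in\{0,1\}^d$, give one node of $S$ the constant operators obtained by restricting $-\mu v/\sqrt d$ to these sets. Repeat each of them $\lfloor q/\lceil d/s\rceil\rfloor$ times.

Then $z^*$ is a known multiple of $v$, with factor at least $1/(2Nd^{3/2})>2\epsilon$. So Bob learns $v$, which takes $\Omega(d)$ bits.

Let $k$ be the largest positive multiple of $64$ with $1610\,k^3\ln k\le\rho\kappa\alpha$. If there is none, or if $k<k_0$, then $f(\alpha)=O(1)$ and we are done. Otherwise

$$k=\tilde\Omega(f(\alpha)),\qquad k\le\min\{f(\alpha),d\}/11.$$

**The records.** Put $m=\lfloor d/(4k)\rfloor$ and $D=2km$. We use $2D$ of the coordinates, written $(x,y)\in\mathbb R^D\times\mathbb R^D$.

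Let $\hat A$ be the real form of $\operatorname{diag}(A_1,\dots,A_m)$, with diagonal blocks of order $2k$, and define $\hat B$ likewise. Let $e\in\{0,1\}^D$ indicate the first coordinate of each block.

The index pairs inside the blocks split into $2k$ perfect matchings between rows and columns. Cut each matching into $\lceil D/\lfloor s/2\rfloor\rceil$ pieces of at most $s/2$ pairs. The number $n_0$ of pieces satisfies

$$n_0\le5k/\rho\le f(\alpha)/\rho\le|S|f(1/N)/\rho\le|S|q.$$

Put $r=\lfloor|S|q/n_0\rfloor$ and $\omega=r/(Nq)$, so that $\omega\ge\rho\alpha/(10k)$. Put $\beta=\mu/(4k\omega)$ and $\gamma=2k\mu/\omega$.

For each piece $P$, Alice places on $S$ exactly $r$ copies of the operator $(\nabla_x\Phi_P,-\nabla_y\Phi_P)$, where

$$\Phi_P(x,y)=\sum_{(u,v)\in P}\Big(\frac\beta2x_v^2+\gamma\hat A_{uv}x_vy_u-\frac\beta2y_u^2-\frac{\mu}{\sqrt d}\,e_vx_v\Big).$$

Bob does the same on the complement of $S$, with $-\hat B$ in place of $\hat A$.

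**The assumptions.** Each operator has at most $s$ nonzero outputs and satisfies (ii). Its linear part acts on disjoint pairs of coordinates by matrices

$$\begin{pmatrix}\beta&\gamma a\\-\gamma a&\beta\end{pmatrix},\qquad a^2\le10(\ln k)/k.$$

Such a matrix is $1/L'$-cocoercive with

$$L'=\beta+\frac{\gamma^2a^2}{\beta}\le\frac{161\,\mu k^2\ln k}{\omega}\le\frac{1610\,\mu k^3\ln k}{\rho\alpha}\le L.$$

So (i) holds.

**The solution.** Each $x_v$ and each $y_u$ occurs in $2k$ index pairs for each player. With $E=\hat A-\hat B$, equation (1) becomes

$$x+kE^\top y=\sigma e,\qquad y-kEx=0,\qquad \sigma=\frac{2k\omega}{\sqrt d}\ge\frac2{5Nd^{3/2}}. \tag{11}$$

Thus $x=\sigma(I+k^2E^\top E)^{-1}e$. The first coordinate of its $b$-th block is $\sigma\psi(A_b,B_b)$.

**Finite precision.** Truncate the entries of $\hat A$ and $\hat B$ toward zero to multiples of $d^{-9}$. This preserves (i). A record now consists of its index pairs, its entries and the number $|S|$, so (iii) holds.

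The matrix of (11) is the identity plus a skew-symmetric matrix, both before and after truncation. Its inverse therefore has norm at most $1$. Truncation changes each block of this matrix by at most $4k^2d^{-9}$ in norm, so each block of the solution moves by at most $4k^2d^{-9}\sigma\le\sigma k^{-6}/2$.

Finally, $\epsilon\le1/(Nd^8)\le\sigma k^{-6}/2$. Alice therefore learns every $\psi(A_b,B_b)$ to within $k^{-6}$. By Lemma 6, the two-party protocol uses

$$\Omega(mk^2/\log k)=\tilde\Omega(dk)=\tilde\Omega(df(\alpha))$$

bits. ∎
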